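# Decision-Theoretic Troubleshooting: Approximability under Positive and Negative Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Troubleshooting with dependent faults is *NP*-hard to approximate within any ratio below 4. We ask how this threshold changes when the dependence has a fixed sign. We consider models without questions in which the first successful action ends the session, and we assume that failure probabilities can be computed in polynomial time. Suppose that any two faults are nonnegatively correlated given any set of failed actions, as in every noisy-OR network. Then the greedy sequence is within ratio $e$ of the optimum, and a better ratio is *NP*-hard to achieve. If the faults are conditionally negatively correlated, the problem has a polynomial-time approximation scheme, but no fully polynomial one unless *P=NP*.

## 1 Introduction

A troubleshooter faces a broken device and a list of repair actions, each with a cost. Given a probability distribution of the faults, the troubleshooter looks for the order of actions with the smallest expected cost of repair.

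Two classical cases are solved by sorting the actions by the ratio of success probability to cost: mutually exclusive faults (Jensen et al., 2001) and independent faults. With general dependent faults the problem is *NP*-hard (Vomlelová, 2003). Lín (2012) showed that it cannot be approximated within $4-\epsilon$ unless *P=NP*, even on networks where inference is easy. A greedy algorithm attains ratio 4 (Feige et al., 2004; Munagala et al., 2005; Happach et al., 2022).

Lín's network combines two mechanisms. A single-fault variable makes the underlying causes exclude one another, and a layer of OR gates lets one cause produce several faults. The first mechanism creates negative dependence and the second creates positive dependence. We ask how hard troubleshooting is when only one sign of dependence is present.

The closest earlier result is due to Ghuge et al. (2026). They prove that the greedy algorithm has ratio 2 for unit costs under conditional negative association. For positive dependence we know of no earlier bound below 4.

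Section 2 defines the models. Section 3 gives the algorithms and the matching lower bounds.

**Our Contribution.** We determine the approximation threshold for both signs. The two kinds of dependence are defined in Definitions 2 and 3. The algorithms allow arbitrary positive costs and need only the probability that a given set of actions fails. The lower bounds assume *P≠NP*.

| Faults | Achievable ratio | Not achievable |
|---|---|---|
| arbitrary (known) | $4$ | $4-\epsilon$ |
| positively dependent | $e$ (Theorem 2) | $e-\epsilon$ (Theorem 5) |
| negatively dependent | $1+\epsilon$ for each fixed $\epsilon>0$ (Theorem 3) | a fully polynomial scheme (Theorem 6) |

Neither sign alone gives the threshold 4. The lower bound $e$ already holds for OR gates over independent causes. Our negatively dependent models include the conditionally negatively associated ones, so the ratio 2 for these improves to $1+\epsilon$. Example 3 shows that the greedy algorithm cannot give this improvement.

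## 2 Models and Strategies

**Definition 1** (Troubleshooting with Dependent Faults (*TSDF*)).
Input: Binary random variables $F_i$, $i\in V=\{1,\dots,n\}$ (*faults*), and for each $i$ an *action* of rational cost $c_i>0$. Action $i$ succeeds if and only if $F_i=1$. The session ends at the first success, or when no action is left.
Objective: Find an ordering $\pi$ of $V$ minimizing the expected cost of repair $ECR(\pi)$.

This is the problem used in the reduction of Lín (2012). We omit the penalty for not fixing the device. It does not depend on $\pi$, so including it can only improve our ratios, and in our hard instances the device is always fixed.

We use the following notation:

- $A+i=A\cup\{i\}$, $\ c(A)=\sum_{i\in A}c_i$ and $C=c(V)$,
- $p_i=\mathcal P(F_i=1)$, and $p(A)=\sum_{i\in A}p_i$ is the *mass* of $A$,
- $S(A)$ is the probability that all faults in $A$ are absent,
- $\rho(A)$ is the probability that all faults in $A$ are present,
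- $\mathcal P_G$ is the distribution given that all faults in $G$ are absent, defined when $S(G)>0$,
- $\pi[t]$ is the longest initial segment of $\pi$ with cost at most $t$.

If $P_j$ denotes the set of the first $j$ actions of $\pi$, then

$$ECR(\pi)=\sum_{j=1}^n c_{\pi(j)}\,S(P_{j-1})=\int_0^C S(\pi[t])\,dt. \tag{1}$$

The minimum is denoted by $OPT$. All statements about running time assume that the rational number $S(A)$ can be computed in polynomial time for every $A$. By inclusion–exclusion, $\rho(A)$ can then be computed for sets of bounded size, also under $\mathcal P_G$.

**The Greedy Sequence.** After the actions in $G$ have failed, the greedy sequence continues with an action $i\notin G$ maximizing $\mathcal P_G(F_i=1)/c_i$. Once $S(G)=0$, it continues arbitrarily.

**Theorem 1** (Happach et al. (2022), Corollary 2). *For every distribution of faults, the greedy sequence has $ECR\le 4\,OPT$.*

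The cited result applies to the submodular function $1-S$ and bounds the objective $ECR-C\cdot S(V)$. Adding back the nonnegative constant preserves the ratio.

**Positive Dependence.** In these models, the failure of an action never makes another action more promising.

**Definition 2.** The faults are *positively dependent* if any two of them are nonnegatively correlated under every $\mathcal P_G$. Equivalently, for all $G$ and distinct $i,j\notin G$,

$$S(G+i)\,S(G+j)\le S(G)\,S(G+i+j). \tag{2}$$

**Example 1.** In a *noisy-OR network*, every variable $Y$ is binary, and $\mathcal P(Y=0\mid\text{parents})$ equals $(1-\ell_Y)\prod_Z(1-q_{ZY})$, where $Z$ runs over the parents with value 1. Let the faults be any distinct variables of such a network.

Add a source with an edge to each $Y$. Open that edge with probability $\ell_Y$, and open each edge $Z\to Y$ with probability $q_{ZY}$, all independently. The variables with value 1 are distributed as the vertices reachable from the source. Let $R_X$ be the event that no vertex of $X$ is reachable. Van den Berg et al. (2006, Theorem 3.1) prove that $\mathcal P(R_X)\mathcal P(R_{X'})\le\mathcal P(R_{X\cup X'})\mathcal P(R_{X\cap X'})$. This gives (2).

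In a *two-layer* network, the parents of the faults are independent root *causes* $z$. Inference is then easy:

$$S(A)=\prod_{i\in A}(1-\ell_i)\prod_z\Big(1-\ell_z+\ell_z\prod_{i\in A}(1-q_{zi})\Big),$$

where $q_{zi}=0$ if there is no edge.

*Remark.* Definition 2 concerns the distribution at the start of the session. Conditioning a noisy-OR network on the presence of at least one fault can destroy the property.

**Negative Dependence.** In these models, the faults compete with one another.

**Definition 3.** The faults are *negatively dependent* if the following holds under every $\mathcal P_G$. For all $T\subseteq V$ and $i\notin T$, the event $F_i=1$ is nonpositively correlated both with "some fault in $T$ is present" and with "all faults in $T$ are present".

Each $\mathcal P_G$ is then negatively dependent as well. For $G=\emptyset$ and $i\notin T$, the two conditions read

$$S(T+i)\le(1-p_i)\,S(T), \tag{3}$$

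$$\rho(T+i)\le p_i\,\rho(T). \tag{4}$$

**Example 2.** Faults are *conditionally negatively correlated* if any two are nonpositively correlated given the values of any set of other faults (Kahn and Neiman, 2010). Such faults satisfy Definition 3. Indeed, reveal the faults of $T$ one at a time. A present fault cannot raise the probability of $F_i=1$, and an absent one cannot lower it.

This class contains single-fault models and is closed under independent products. It contains all conditionally negatively associated distributions. Among these are determinantal distributions and independent faults conditioned on their number (Borcea et al., 2009).

**Example 3.** Take $k\ge3$ mutually exclusive faults of probability $1/k$ each. Add $n-k$ independent faults of probability $1/(k-1)$ each, and let all costs be one. The greedy sequence starts with the independent faults, and its $ECR$ tends to $k-1$ as $n\to\infty$. Starting with the exclusive faults costs $(k+1)/2$. The greedy ratio therefore comes arbitrarily close to 2.

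## 3 Approximability

### 3.1 Positively Dependent Faults

As in Feige et al. (2004), we charge each greedy step a price per unit of probability. Positive dependence bounds the remaining probability by a product, which the following lemma integrates.

**Lemma 1.** *Let $a_1,\dots,a_n>0$ and $\Pi_k(x)=\prod_{i\le k}(1-a_i/x)$. There are numbers $0=x_0<x_1<\dots<x_n$ such that $x_k>\max_{i\le k}a_i$ for $k\ge1$, $\ x_n\ge\sum_i a_i$, and*

$$\int_{x_k}^{x_{k+1}}\frac{dx}{\Pi_k(x)}\le e\,a_{k+1}\qquad(0\le k<n).$$

*Proof.* For $k\ge1$, the function $\Pi_k$ increases from 0 to 1 on $(\max_{i\le k}a_i,\infty)$. Let $x_k$ be the point where it equals $1/e$. The $x_k$ increase, since $\Pi_{k+1}<\Pi_k$ on the interval belonging to $\Pi_{k+1}$. From $1/e=\Pi_n(x_n)\le\exp(-\sum_i a_i/x_n)$ we get $x_n\ge\sum_i a_i$.

For $k\ge1$, the function $z\mapsto-\sum_{i\le k}\ln(1-a_iz)$ is convex. It equals 0 at $z=0$ and 1 at $z=1/x_k$. Hence

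$$1/\Pi_k(x)\le e^{x_k/x}\qquad(x>x_k),$$

which also holds for $k=0$. Put $r=x_k/x_{k+1}$. Then

$$1-\frac{a_{k+1}}{x_{k+1}}=\frac1{e\,\Pi_k(x_{k+1})}\le e^{r-1},$$

that is, $x_{k+1}(e-e^r)\le e\,a_{k+1}$. For $r<y\le1$ we have $r/y\le1+r-y$, because $(y-r)(1-y)\ge0$. Substituting $x=x_{k+1}y$, we obtain

$$\int_{x_k}^{x_{k+1}}\frac{dx}{\Pi_k(x)}\le x_{k+1}\int_r^1e^{1+r-y}\,dy=x_{k+1}(e-e^r)\le e\,a_{k+1}.\qquad\square$$

**Theorem 2.** *For positively dependent faults, the greedy sequence has $ECR\le e\cdot OPT$.*

*Proof.* By (2), the probability $\mathcal P_G(F_i=0)$ does not decrease as $G$ grows. Adding the elements of a set $A$ one at a time gives

$$S(A)\ge S(G\cup A)\ge S(G)\prod_{i\in A\setminus G}\mathcal P_G(F_i=0). \tag{5}$$

Let $a_1,\dots,a_n$ be the costs in an optimal order, and let $O_k$ be its first $k$ actions. Take $\Pi_k$ and $x_k$ from Lemma 1.

Let $b_j$ be the cost of the $j$-th greedy action, and let $g_j$ be the probability that the first $j$ greedy actions fail. The *price* of step $j$ is

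$$y_j=\frac{b_j\,g_{j-1}}{g_{j-1}-g_j},$$

with $y_j=\infty$ if $g_j=g_{j-1}$. For $x>0$, let $J(x)$ be the number of steps before the first one with price above $x$, or $n$ if there is no such step. Put $u(x)=g_{J(x)}$. We claim that

$$u(x)\le S(O_k)/\Pi_k(x)\qquad(x>x_k). \tag{6}$$

This is clear if $u(x)=0$ or $J(x)=n$. Otherwise, let $G$ be the first $J(x)$ greedy actions. By the greedy choice, $\mathcal P_G(F_i=1)<c_i/x$ for every $i\notin G$. Now (6) follows from (5) with $A=O_k$.

Let $J=J(x_n)$. For $j\le J$ we have $y_j\le x_n$, and $x<y_j$ implies $J(x)<j$. Therefore

$$\sum_{j\le J}b_jg_{j-1}=\int_0^{x_n}\sum_{j\le J:\ y_j>x}(g_{j-1}-g_j)\,dx\le\int_0^{x_n}\big(u(x)-u(x_n)\big)\,dx.$$

The steps after $J$ contribute at most $C\,u(x_n)\le x_n\,u(x_n)$ to (1). Adding the two bounds and using (6) and Lemma 1, we get

$$ECR\le\int_0^{x_n}u(x)\,dx\le\sum_{k=0}^{n-1}S(O_k)\cdot e\,a_{k+1}=e\cdot OPT.\qquad\square$$

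### 3.2 Negatively Dependent Faults

The main observation is that a set of bounded mass can interact substantially with only a bounded mass of other faults, and that these faults can be identified from a sample of constant size (Lemma 2). Within a bounded mass, the problem is dense in the sense of Arora et al. (1999). There we use their exhaustive sampling to obtain a partition in the spirit of Frieze and Kannan (1999) (Lemma 3). We then combine different cost scales by randomly shifted windows, an idea used by Sitters (2021) for minimum latency problems.

In Lemmas 2–4 the faults are negatively dependent. We assume that all $p_i>0$, since deleting an action with $p_i=0$ from a set keeps $S$ unchanged and lowers the cost. By (4), $\rho(T)\le\prod_{i\in T}p_i$. Hence, if $p(O)\le M$, then

$$\sum_{T\subseteq O,\ |T|=k}\rho(T)\le M^k/k!. \tag{7}$$

**Lemma 2.** *For fixed $M\ge1$ and $\epsilon>0$ there are an integer $M'$ and a polynomial-time algorithm that lists sets $N\subseteq V$ of mass at most $M'$, with the following property. For every $O$ with $p(O)\le M$, some listed $N$ satisfies*

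$$S(U)\ge S(U\cap N)\prod_{i\in U\setminus N}(1-p_i)-\epsilon\qquad\text{for all }U\subseteq O. \tag{8}$$

*Proof.* If $i\notin T$ and $\rho(T)>0$, define

$$d_i(T)=1-\frac{\rho(T+i)}{p_i\,\rho(T)},$$

and otherwise let $d_i(T)=0$. By (4), $d_i(T)\in[0,1]$. Choose integers $r$, $m$ and $M'$ with

$$M\sum_{k>r}\frac{M^k}{k!}\le\frac\epsilon6,\qquad m\ge\frac{36Me^M}{\epsilon},\qquad M'\ge3(M+m^2e^{3M}).$$

For every tuple $(T_1,\dots,T_m)$ of sets of size at most $r$, the algorithm forms

$$N=\Big\{i\in V:\ \sum_{a<b}d_i(T_a)\,d_i(T_b)\ge1\Big\}$$

and lists it if $p(N)\le M'$.

Fix $O$. Let $\mathcal T$ consist of the subsets of $O$ of size at most $r$, and let $Z=\sum_{T\in\mathcal T}\rho(T)$. By (7), $1\le Z\le e^M$. Draw $T_1,\dots,T_m$ independently from $\mathcal T$ with probabilities $\rho(T)/Z$, and put $\bar d_i=\mathbb E\,d_i(T_1)$. We show that the resulting $N$ works with positive probability.

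*The mass of $N$.* Consider the following functions of the faults:

$$W=\sum_{T\in\mathcal T}\prod_{j\in T}F_j,\qquad R=\sum_{i\notin O}\bar d_iF_i.$$

Let $Q=\sum_{i\notin O}p_i\bar d_i^{\,2}$. For $i\notin O$ we have $\operatorname{Cov}(F_i,W)=-Zp_i\bar d_i$, so $\operatorname{Cov}(R,W)=-ZQ$. The faults are pairwise nonpositively correlated and $\bar d_i\ge0$, so $\operatorname{Var}R\le Q$. Moreover, $W\le\prod_{j\in O}(1+F_j)$, and (7) gives

$$\mathbb E\,W^2\le\mathbb E\prod_{j\in O}(1+3F_j)=\sum_{T\subseteq O}3^{|T|}\rho(T)\le e^{3M}.$$

By the Cauchy–Schwarz inequality, $Q\le ZQ\le\sqrt{Qe^{3M}}$, whence $Q\le e^{3M}$. Markov's inequality gives $\Pr(i\in N)\le m^2\bar d_i^{\,2}$. Thus

$$\mathbb E\,p(N)\le M+m^2Q\le M'/3.$$

*The faults missed by $N$.* Put $\sigma=\sum_a d_i(T_a)$. If $i\notin N$, then $\sigma^2<\sigma+2$, so $\sigma<2$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$\Pr(i\notin N)\le e^2\,\mathbb E\,e^{-\sigma}\le e^{2-m\bar d_i/2}.$$

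Maximizing over $\bar d_i$ gives $\bar d_i\Pr(i\notin N)\le2e/m<6/m$. Define

$$\Delta_i=p_i\sum_{T\subseteq O}\rho(T)\,d_i(T)\le p_i\Big(e^M\bar d_i+\sum_{k>r}\frac{M^k}{k!}\Big).$$

Then $\mathbb E\sum_{i\in O\setminus N}\Delta_i\le 6Me^M/m+\epsilon/6\le\epsilon/3$. By Markov's inequality, some tuple gives both $p(N)\le M'$ and $\sum_{i\in O\setminus N}\Delta_i\le\epsilon$.

*The inequality.* For $B\subseteq O$ and $i\notin B$, inclusion–exclusion yields

$$S(B)-S(B+i)=\sum_{T\subseteq B}(-1)^{|T|}\rho(T+i)=p_i\sum_{T\subseteq B}(-1)^{|T|}\rho(T)\big(1-d_i(T)\big)\le p_iS(B)+\Delta_i.$$

So $S(B+i)\ge(1-p_i)S(B)-\Delta_i$. Starting from $U\cap N$ and adding the elements of $U\setminus N$ one at a time proves (8). □

**Lemma 3.** *For a fixed integer $M'\ge1$ and rational $\epsilon>0$ there are a constant $K$ and a polynomial-time algorithm with the following property. Given $N$ with $p(N)\le M'$, it lists partitions of $N$ into at most $K$ classes, one of which satisfies*

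$$|S(A)-S(B)|\le\epsilon+\sum_{\text{classes }X}|p(A\cap X)-p(B\cap X)|\qquad\text{for all }A,B\subseteq N. \tag{9}$$

*Proof.* We may assume $N\neq\emptyset$. Let $\mu=p(N)$ and $\gamma=\epsilon/4$. For $v\in\mathbb R^N$ write $\|v\|=\sum_ip_i|v_i|$. Extend $S$ to $x\in[0,1]^N$ by $S(x)=\mathbb E\prod_{j\in N}(1-x_jF_j)$. Its partial derivatives are $-p_i\phi_i(x)$, where

$$\phi_i(x)=\mathbb E\Big[\prod_{j\in N\setminus\{i\}}(1-x_jF_j)\ \Big|\ F_i=1\Big]\in[0,1].$$

*Sampling the derivatives.* Define

$$w_i(j_1,\dots,j_k)=\frac{\rho(\{i,j_1,\dots,j_k\})}{p_i\,p_{j_1}\cdots p_{j_k}}$$

if the $k+1$ indices are distinct, and let it be 0 otherwise. These numbers lie in $[0,1]$. Draw $j_1,j_2,\dots$ independently from $N$ with probabilities $p_j/\mu$. Given these, draw independent bits $b_l$ with means $x_{j_l}$. Expanding the product in $\phi_i$ gives

$$\phi_i(x)=\sum_{k\ge0}\frac{(-\mu)^k}{k!}\,\mathbb E\big[w_i(j_1,\dots,j_k)\,b_1\cdots b_k\big].$$

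Choose integers $r$ and $m$ with

$$M'\Big(\sum_{k>r}\frac{(M')^k}{k!}+\frac{e^{M'}}{\sqrt m}\Big)\le\frac\gamma2.$$

The random variable $\sum_{k\le r}\frac{(-\mu)^k}{k!}w_i(j_1,\dots,j_k)\,b_1\cdots b_k$ has absolute value at most $e^{M'}$. Average $m$ independent copies of it, using the same samples for all $i$, and clip the result to $[0,1]$. This defines a vector $\psi^{J,b}\in[0,1]^N$, determined by the indices $J\in N^{rm}$ and the bits $b\in\{0,1\}^{rm}$. The choice of $r$ and $m$ gives $\mathbb E\|\psi^{J,b}-\phi(x)\|\le\gamma/2$.

Say that $J$ *serves* $x$ if $\|\psi^{J,b}-\phi(x)\|\le\gamma$ for some $b$. By Markov's inequality, a random $J$ serves any given $x$ with probability at least $1/2$. The distribution of $J$ does not depend on $x$.

*A net of constant size.* Let $\mathcal X$ be a finite set of points whose vectors $\phi(x)$ are at pairwise distances greater than $2\gamma$. Some $J$ serves at least half of them, and different points need different $b$. Hence $|\mathcal X|\le q:=2^{rm+1}$.

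Take a maximal such $\mathcal X$, and approximate each of its vectors $\phi(x)$ within $\gamma$ by some $\psi^{J,b}$. Round the entries of these approximations down to multiples of $\gamma/M'$. We obtain at most $q$ rounded vectors, and every $\phi(x)$, $x\in[0,1]^N$, is within $2\gamma+\gamma+\gamma=\epsilon$ of one of them.

*The partition.* The algorithm tries all collections of at most $q$ rounded vectors $\psi^{J,b}$. For each, it groups the elements of $N$ on which all the vectors of the collection have equal entries. There are polynomially many collections and at most $K=(1+M'/\gamma)^q$ classes.

Consider the collection found above. By the mean value theorem, there is an $x$ with

$$S(A)-S(B)=-\sum_{i\in N}p_i\,\phi_i(x)\,\big(\mathbf 1_A(i)-\mathbf 1_B(i)\big).$$

Replace $\phi(x)$ by the nearest vector of the collection. This changes the sum by at most $\epsilon$. The new vector is constant on classes and has entries in $[0,1]$, which proves (9). □

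**Lemma 4.** *For fixed rational $\eta>0$, a family $\mathcal A$ of subsets of $V$ with the following property can be listed in polynomial time. For every chain $O_1\subseteq\dots\subseteq O_h$ of subsets of $V$ there is a chain $A_1\subseteq\dots\subseteq A_h$ in $\mathcal A$ with*

$$c(A_j)\le c(O_j)\quad\text{and}\quad S(A_j)\le S(O_j)+\eta\qquad\text{for all }j.$$

*Proof.* Choose an integer $M\ge1$ with $e^{1-M}\le\eta/2$, and let $\epsilon=\eta/8$. Take $M'$ and $K$ from Lemmas 2 and 3, and put $\delta=\eta/(4(K+M+1))$. Call an action *heavy* if $p_i>\delta$, and *light* otherwise.

The algorithm considers every $N$ listed by Lemma 2 and every partition of $N$ listed by Lemma 3. It treats $V\setminus N$ as one more class, and sorts the light actions of each class by non-increasing $p_i/c_i$. It puts into $\mathcal A$ every set made of at most $M/\delta$ heavy actions and one initial segment of each sorted list. This takes polynomial time.

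We first reduce to chains of bounded mass. Suppose that $O_j$ is the first member with mass above $M$. Choose a set $O$ between $O_{j-1}$ and $O_j$ with mass in $[M-1,M]$, where $O_0=\emptyset$. Replace $O_j,\dots,O_h$ by $O$. No cost increases, and $S(O)\le e^{-p(O)}\le\eta/2$ by (3). It therefore suffices to achieve error $\eta/2$ for chains whose largest member $O$ has mass at most $M$.

Take $N$ satisfying (8) for this $O$, and a partition satisfying (9). For $U\subseteq O$, let $\Gamma(U)\in\mathcal A$ consist of

- the heavy actions of $U$, and
- for each class, the longest initial segment of its list whose mass is at most that of the light actions of $U$ in the class.

The map $\Gamma$ preserves inclusion. In each class it takes no more mass than $U$ does, and it takes the actions that are cheapest per unit of mass. Hence $c(\Gamma(U))\le c(U)$. It loses at most $\delta$ of mass in each class, so (9) gives

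$$S(\Gamma(U)\cap N)\le S(U\cap N)+\epsilon+K\delta.$$

Let $y$ be the mass of the set $I$ of light actions in $U\setminus N$. The product of $1-p_i$ over the light actions in $\Gamma(U)\setminus N$ is at most

$$e^{-y}+\delta\le\prod_{i\in I}(1-p_i)+\sum_{i\in I}p_i^2+\delta\le\prod_{i\in I}(1-p_i)+(M+1)\delta.$$

The heavy actions of $U$ and $\Gamma(U)$ coincide. Using (3), these two estimates, and then (8), we obtain

$$
\begin{aligned}
S(\Gamma(U))&\le S(\Gamma(U)\cap N)\prod_{i\in\Gamma(U)\setminus N}(1-p_i)\\
&\le S(U\cap N)\prod_{i\in U\setminus N}(1-p_i)+\epsilon+(K+M+1)\delta\ \le\ S(U)+\eta/2.
\end{aligned}
$$

The sets $A_j=\Gamma(O_j)$ form the required chain. □

**Theorem 3.** *For every fixed $\epsilon>0$, TSDF with negatively dependent faults has a deterministic polynomial-time $(1+\epsilon)$-approximation algorithm, provided that $S$ is computable in polynomial time.*

*Proof.* We may take $\epsilon$ rational. Scale the costs so that all are at least one. Choose an integer $L\ge\max(2,e^{8/\epsilon})$ and put $\eta=\epsilon/(80L)$.

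*The algorithm.* Let $\mathcal F$ contain every initial segment $G$ of the greedy sequence, including $\emptyset$ and $V$. If $S(G)>0$, let it also contain all sets $G\cup A$, where $A$ runs over the family given by Lemma 4 for $\mathcal P_G$. For $A,B\in\mathcal F$, give the arc $A\to B$ the length $S(A)\,c(B\setminus A)$. Compute a shortest path $\emptyset=B_0,B_1,\dots,B_h=V$. Perform the unused actions of $B_1$, then those of $B_2$, and so on.

The actions performed in stage $j$ lie in $B_j\setminus B_{j-1}$ and come after all of $B_{j-1}$. By (1), the $ECR$ is at most the length of the path. It remains to find a walk from $\emptyset$ to $V$ of length at most $(1+\epsilon)OPT$.

*Windows.* Let $\pi^*$ be an optimal ordering, and let $\xi\in[1,C]$ be the random cost of a session under $\pi^*$. For $t<C$, put $s(t)=S(\pi^*[t])=\mathcal P(\xi>t)$. Let $G(t)$ be the longest initial segment of the greedy sequence with cost at most $t$, and put $g(t)=S(G(t))$.

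For $\theta\in(0,1]$, define $t_k=L^{k-\theta}$ for $k\ge0$. The $k$-th *window* is $[t_k,t_{k+1})$. Let $\langle t\rangle$ be the left end of the window containing $t$. For uniformly random $\theta$ and fixed $t\ge1$, the mean of $\langle t\rangle$ is $t\int_0^1L^{-z}dz\le t/\ln L$. So we can fix $\theta$ such that

$$\mathbb E\langle\xi\rangle\le OPT/\ln L.$$

*The walk.* Let $t_0=u_0<u_1<\dots<u_h=C$ list all $t_k<C$ together with the costs of all nonempty initial segments of $\pi^*$. For each window $k$, apply Lemma 4 to $\mathcal P_{G(t_k)}$ and to the chain of sets $\pi^*[u_j]$ with $j<h$ and $u_j$ in that window. For these $j$, put $B_j=G(t_k)\cup A_j$. If $g(t_k)=0$, put $B_j=G(t_k)$ instead. Finally, let $B_h=V$.

Since $t_0<1$, we have $B_0=\emptyset$. The sets of one window form a chain, and

$$c(B_j)\le u_j+\langle u_j\rangle\quad(j\le h),\qquad S(B_j)\le s(u_j)+\eta\,g(\langle u_j\rangle)\quad(j<h).$$

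Let $D_j=\sum_{i=1}^jc(B_i\setminus B_{i-1})$. The terms belonging to one window add up to at most the cost of the last set reached in it. If $u_j$ lies in window $k$, then $L\ge2$ gives

$$D_j\le u_j+t_k+\sum_{l<k}(t_{l+1}+t_l)\le u_j+4\langle u_j\rangle. \tag{10}$$

The length of the walk is at most

$$\sum_{j<h}s(u_j)(D_{j+1}-D_j)+\eta\sum_{j<h}g(\langle u_j\rangle)(D_{j+1}-D_j).$$

The variable $\xi$ takes its values among the $u_j$. So the first sum is the expectation of $D_j$ at the random index with $u_j=\xi$. By (10), it is at most

$$\mathbb E\big[\xi+4\langle\xi\rangle\big]\le(1+4/\ln L)\,OPT\le(1+\epsilon/2)\,OPT.$$

In the second sum, the increments of window $k$ add up to at most the value of $D_j$ at $u_j=\min(t_{k+1},C)$. By (10), this value is at most $5Lt_k$. The function $g$ is non-increasing and the intervals $(t_k/2,t_k)$ are disjoint. By (1) and Theorem 1, the second sum is therefore at most

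$$5L\sum_{k:\,t_k<C}t_k\,g(t_k)\le10L\int_0^Cg(t)\,dt\le40L\cdot OPT.$$

Since $40L\eta=\epsilon/2$, the walk has length at most $(1+\epsilon)OPT$. □

*Remark.* Lemma 4 with $h=1$ also solves the budgeted problem for negatively dependent faults. Under any cost budget, we can maximize the probability of repair up to any fixed additive error in polynomial time.

### 3.3 Reductions

We use the following extension of the theorem of Feige (1998) on maximum coverage.

**Theorem 4** (Ezra et al. (2024), Proposition 3.2). *Fix $m>1$ and $0<\delta<1/e$. Given a set $U$, a collection $\mathcal C$ of its subsets and an integer $k$, it is NP-hard to distinguish between two cases:*

*(a) some $k$ sets of $\mathcal C$ cover $U$;*

*(b) for every $y\le m$, any $yk$ sets of $\mathcal C$ cover at most a fraction $1-e^{-y}+\delta$ of $U$.*

The next reduction uses copies of one covering instance with decreasing weights, as Feige et al. (2004) do. In our network the copies fail independently, so their failure probabilities multiply. The constant $e$ then arises as it does in Carleman's inequality.

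**Theorem 5.** *Unless P=NP, TSDF on two-layer noisy-OR networks has no polynomial-time $(e-\epsilon)$-approximation algorithm for any $\epsilon>0$. This holds even when all actions but one have unit cost.*

*Proof.* Fix a large integer $m$, and take an instance from Theorem 4 with $\delta=1/m$. By replicating the elements of $U$, we may assume $|U|\ge m+1$. For each $l=1,\dots,m$, create

- independent causes $(l,u)$ for $u\in U$, each present with probability $q_l=1/(l|U|)$;
- faults $(l,D)$ for $D\in\mathcal C$, each with a unit-cost action, where $(l,D)$ is the OR of the causes $(l,u)$ with $u\in D$.

Add one fault that is always present. Its action, *replacement* of the device, costs $mk$.

If a set $A$ of unit-cost actions covers a fraction $\kappa_l$ of the causes in copy $l$, then $S(A)=\prod_l(1-q_l)^{\kappa_l|U|}$. Since $1/l\le-|U|\ln(1-q_l)\le(1+\delta)/l$, we have

$$\sum_l\frac{\kappa_l}l\le-\ln S(A)\le\sum_l\frac{\kappa_l+\delta}l. \tag{11}$$

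Write $H_t=\sum_{l\le t}1/l$ and $\Sigma_m=\sum_{t=1}^me^{-H_t}$.

In case (a), perform a cover of size $k$ in each of the copies $1,\dots,m$ in turn, and then replace the device. By (11) and $e^{-H_m}\le1/m$,

$$OPT\le k\sum_{t=0}^{m-1}e^{-H_t}+mk\,e^{-H_m}\le k(\Sigma_m+2). \tag{12}$$

In case (b), let $1\le t\le m$ be an integer. Let $A$ contain $y_lk$ unit-cost actions of copy $l$, where $\sum_ly_l\le t$. By (11),

$$-\ln S(A)\le2\delta H_m+\sum_l\frac{1-e^{-y_l}}l.$$

For $l>t$, the $l$-th term is at most $y_l/t$. For $l\le t$, apply the inequality $e^{-y}\ge a(1-y-\ln a)$ with $a=l/t$:

$$\frac{1-e^{-y_l}}l\le\frac1l-\frac{1-y_l+\ln(t/l)}t.$$

Put $\beta_t=t/(t!)^{1/t}$. Summing over $l$ and using $\sum_ly_l\le t$, we get

$$-\ln S(A)\le2\delta H_m+H_t-\ln\beta_t.$$

For any ordering $\pi$ and any $\tau\in[(t-1)k,tk)$, the set $\pi[\tau]$ is such a set $A$, because it cannot contain the replacement. So (1) gives

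$$OPT\ge k\,e^{-2H_m/m}\sum_{t=1}^m\beta_t\,e^{-H_t}. \tag{13}$$

Now $\beta_t\to e$ by Stirling's formula, $H_m/m\to0$, and $\Sigma_m\to\infty$ because $e^{-H_t}\ge1/(et)$. The ratio of (13) to (12) therefore tends to $e$ as $m\to\infty$. For a sufficiently large constant $m$, an $(e-\epsilon)$-approximation algorithm would distinguish (a) from (b). □

**Theorem 6.** *TSDF with unit costs and conditionally negatively correlated faults is NP-hard, even when $S$ is computable in polynomial time. It has no fully polynomial approximation scheme unless P=NP.*

*Proof.* We reduce from *Min-sum Vertex Cover*, which is *NP*-hard (Feige et al., 2004). Its input is a graph with $n$ vertices and $m\ge1$ edges. The task is to find an ordering $\pi$ of the vertices minimizing $\sigma(\pi)$, the sum over all edges of the position of the earlier endpoint.

Create one fault for each vertex, and let $\lambda=1/(4n^2)$. With probability $1-\lambda$, a single uniformly random fault is present. With probability $\lambda$, the two endpoints of a uniformly random edge are present. This distribution has $n+m$ outcomes, so $S$ is easy to compute.

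If the evidence includes a present fault, any two other faults are mutually exclusive. Otherwise the evidence is an event $\mathcal E$ saying that certain faults are absent. For any two other faults $i$ and $j$,

$$\mathcal P(\mathcal E)\,\mathcal P(F_i=F_j=1,\mathcal E)\le\lambda\le\Big(\frac{1-\lambda}n\Big)^2\le\mathcal P(F_i=1,\mathcal E)\,\mathcal P(F_j=1,\mathcal E).$$

So the faults are conditionally negatively correlated. With unit costs,

$$ECR(\pi)=(1-\lambda)\frac{n+1}2+\frac\lambda m\,\sigma(\pi),$$

which proves *NP*-hardness. The $ECR$ is at most $n$, and its distinct values differ by at least $\lambda/m$. Hence any ordering within ratio $1+\lambda/(2mn)$ is optimal, and a fully polynomial scheme would find one in polynomial time. □

**Corollary 1.** *If P≠NP, the best polynomial-time approximation ratio for TSDF on two-layer noisy-OR networks is exactly $e$, and the greedy sequence attains it.*

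*Proof.* By Example 1, these networks are positively dependent and $S$ is computable in polynomial time. Apply Theorems 2 and 5. □

## 4 Summary and Future Work

When failure probabilities can be computed efficiently and *P≠NP*, the approximation threshold of troubleshooting is 1 for negatively dependent faults, $e$ for positively dependent faults, and 4 in general. The greedy sequence attains the threshold in the last two cases, but not in the first.

Two neighbouring classes remain open. The first consists of faults that are positively correlated given *any* evidence, as in ferromagnetic Ising models. Theorem 2 applies to them, but the networks of Theorem 5 need not belong to this class. The second consists of faults satisfying only the reverse of inequality (2). We do not know whether they admit an approximation scheme, since our proof uses (4) for sets of more than one fault.

Finally, the degree of the polynomial in Theorem 3 grows very quickly with $1/\epsilon$. It would be useful to have a scheme whose degree does not depend on $\epsilon$.
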